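# Similarity Learning with Provably Low Rank: A Cube-Root Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank similarities and metrics are usually sought by penalizing the nuclear norm or by optimizing over thin factors. With $n$ training constraints, the general guarantees for exact solutions stop at a rank of order $\sqrt n$. We go below this order by pulling the factor toward a random, data-dependent anchor. We consider convex 1-Lipschitz losses of normalized linear scores, under a trace budget $B$. For an even parameter $k$, with probability at least $1-2e^{-k/2}$, every minimizer of the anchored convex program has rank $O(k)$ and excess loss $O(Bk^{-3/2})$, whatever the dimension and $n$. If the losses are differentiable, its factorization of width $O(k)$ has no spurious local minimum. In the worst case, no method achieves a better order of accuracy at this rank, and the nuclear norm can be limited to $B/k$. For i.i.d. constraints, rank $O(n^{1/3})$ thus suffices for excess risk $O(B/\sqrt n)$.

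## 1. Introduction

A learned similarity is only useful if it is both accurate and cheap to evaluate. Bellet, Habrard & Sebban (2012) addressed accuracy with SLLC, a convex program that optimizes the goodness of a bilinear similarity in the sense of Balcan et al. (2008). They also observed that the resulting classifiers often use a single landmark.

This observation has a simple explanation. All the constraints of SLLC involve the same average of reasonable points, so the learned matrix has rank at most one. The explanation no longer applies to many classes, or to pair and triplet constraints. Bellet et al. suggest the nuclear norm as a route to low rank. This raises the question studied here: *how low a rank can a convex program guarantee at a given accuracy, with no structural assumption on the data?*

We determine the answer up to a constant factor, and the nuclear norm does not attain it. Our method, ASL (Anchored Similarity Learning), is weight decay on a factor of the matrix, centered at a random anchor rather than at zero. Suppose that the constraint matrices have mean squared Frobenius norm at most 1, that the losses are convex and 1-Lipschitz, and that the trace is at most $B$. We prove the following, where (i)–(iii) hold with probability at least $1-2e^{-k/2}$.

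- **(i)** Every minimizer of ASL has rank $O(k)$ and excess loss $O(Bk^{-3/2})$. One draw of the anchor works for all losses at once.
- **(ii)** For differentiable losses, every local minimum of the factorized anchored objective of width $O(k)$ is global.
- **(iii)** For fixed $\beta$-smooth losses with $1\le\beta B\le k^{3/2}/40$, a smaller penalty gives minimizers of rank $O(k)$ and excess loss $O(\beta B^2k^{-3})$.
- **(iv)** Both rates are optimal in the worst case among all matrices of that rank. For Lipschitz losses, the nuclear norm cannot guarantee better than $B/k$, however it is tuned.

At the statistical accuracy $B/\sqrt n$, the rank and the width are $O(n^{1/3})$. The nonconvex problem therefore loses its spurious local minima within a constant factor of the smallest width that guarantees the existence of an accurate solution. Our constants are large, so these improvements are asymptotic.

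Section 2 fixes the setting and discusses earlier work. Section 3 defines ASL, Section 4 analyzes it, and Section 5 gives the lower bounds.

## 2. Notations and Related Work

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For $u\in\mathbb R^n$, let $\|u\|_n^2=\frac1n\sum_iu_i^2$. For $B>0$, let $\mathcal C_B$ be the set of positive semi-definite (PSD) $d\times d$ matrices of trace at most $B$.

### 2.1. Metric and Similarity Learning

A training set consists of symmetric matrices $M_1,\dots,M_n$ and convex 1-Lipschitz losses $\ell_i:\mathbb R\to\mathbb R$. Throughout, we assume $\frac1n\sum_i\|M_i\|_F^2\le1$. Define

$$L(X)=\frac1n\sum_{i=1}^n\ell_i(\langle M_i,X\rangle),\qquad G(u)=\frac1n\sum_{i=1}^nu_iM_i .$$

The *excess loss* of $X$ is $L(X)-\min_{\mathcal C_B}L$. Every subgradient of $L$ has the form $G(u)$ with $u\in[-1,1]^n$, and such a matrix satisfies $\|G(u)\|\le1$.

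For inputs in the unit ball, this covers the usual formulations.

- **Mahalanobis distances.** A pair gives $M=(x-x')(x-x')^T/4$. A triplet gives half the difference of two such matrices.
- **Bilinear similarities** $K_A(x,x')=x^TAx'$, with $A$ neither PSD nor symmetric. A constraint involves a score $\langle H,A\rangle$. Here $H=xx'^T$ for a pair, and $H=x\mu^T$ for a goodness constraint in which $\mu$ is a signed average of reasonable points. Take $M=\frac12\begin{pmatrix}0&H\\H^T&0\end{pmatrix}$ and let $A$ be the upper right block of $X$. Then $\langle M,X\rangle=\langle H,A\rangle$ and $\operatorname{rank}A\le\operatorname{rank}X$. As $X$ ranges over $\mathcal C_B$, $A$ ranges over the nuclear norm ball of radius $B/2$.

Guo & Ying (2014) extended the generalization analysis of SLLC to other matrix norms, including the nuclear norm. Their results concern accuracy rather than rank.

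### 2.2. Guarantees on the Rank

By the results of Barvinok (1995) and Pataki (1998), $L$ has a minimizer over $\mathcal C_B$ whose rank $r$ satisfies $r(r+1)/2\le n+1$.

The same order governs the factorization $X=PP^T$ of Burer & Monteiro (2003). For regular semi-definite programs with generic costs, Boumal et al. (2016) exclude spurious local minima at width about $\sqrt{2n}$. Bhojanapalli et al. (2018), Du & Lee (2018) and Jang et al. (2024) obtain widths of order $\sqrt n$, sometimes up to logarithms, for penalized constraints, quadratic networks and linearized low-rank adaptation. Waldspurger & Waters (2020) show that genericity of the cost is not enough to lower this order. We lower it with a perturbation that is not arbitrarily small, but is no larger than the statistical error.

Other results concern approximate solutions. Greedy methods reach excess loss $O(\beta B^2/r)$ at rank $r$ for $\beta$-smooth losses (Hazan, 2008; Shalev-Shwartz et al., 2011). Mei et al. (2017) bound the suboptimality of local optima for MaxCut-type programs.

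One can also compress a solution afterwards, by keeping its top $r$ eigenvectors and randomly projecting the remainder. This is the variance reduction idea of Meyer et al. (2021). The remainder has spectral norm at most $B/r$, so the error is $O(Br^{-3/2})$. The *existence* of accurate low-rank matrices is therefore easy. Our contribution is that the exact minimizers of one convex program reach this rate, as do all local minima of its thin factorization when the losses are differentiable.

## 3. Learning Similarities with a Random Anchor

### 3.1. Formulation

Let $k\ge2$ be even, and let $\Gamma\in\mathbb R^{d\times k}$ have independent standard Gaussian entries. Set

$$\Sigma=\frac1n\sum_{i=1}^nM_i^2,\qquad V_0=\sqrt{B/k}\;\Sigma^{1/2}\Gamma .$$

Note that $\operatorname{tr}\Sigma\le1$ and that the anchor $V_0$ does not depend on the losses. For $\lambda>0$, ASL is the problem

$$\min_{X,\;V\in\mathbb R^{d\times k}}\ L(X)+\lambda\big(\operatorname{tr}X-2\langle V_0,V\rangle+\|V_0\|_F^2\big)\quad\text{s.t.}\quad X\succeq VV^T,\ \ \operatorname{tr}X\le B.\tag{1}$$

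It is convex, since $X\succeq VV^T$ is a linear matrix inequality by the Schur complement. After minimizing over $V$, the regularizer is the squared Bures–Wasserstein distance from $X$ to $V_0V_0^T$ (Bhatia et al., 2019). Replacing $V_0$ by $0$ gives nuclear norm regularization.

For a width $w\ge k$, let $P_0=[V_0,0]\in\mathbb R^{d\times w}$. The factorized problem is

$$\min_{P\in\mathbb R^{d\times w}}\ F(P)=L(PP^T)+\lambda\|P-P_0\|_F^2\quad\text{s.t.}\quad\|P\|_F^2\le B.\tag{2}$$

If $V$ denotes the first $k$ columns of $P$, then $F(P)$ is the objective of (1) at $(PP^T,V)$.

The anchor acts through the dual. At an optimum, a dual matrix $Z$ satisfies $ZV=\lambda V_0$, and $\operatorname{rank}X\le k+\dim\ker Z$. A large kernel would have to be orthogonal to the random anchor. A random linear term avoids the "hard case" of trust-region problems for the same reason (Carmon & Duchi, 2018). The difficulty here is that $Z$ has $n$ free parameters, which are chosen after the anchor is drawn.

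### 3.2. Kernelization of ASL

The matrices $M_i$ and the anchor are supported on the span of the inputs, and so are the solutions. ASL can therefore be run in the coordinates given by kernel PCA, as was done for SLLC. None of our upper bounds depends on $d$, so no component has to be discarded.

## 4. Theoretical Analysis

The main step is Lemma 2, which bounds the kernel of all possible dual matrices at once. The guarantees for ASL follow in Theorems 1 and 2.

### 4.1. Gaussian Tools

We use three standard facts, in which $g$ is a standard Gaussian vector.

- **P1** (concentration; Boucheron et al., 2013). If $f$ is 1-Lipschitz, then $\operatorname{Var}f(g)\le1$. Each one-sided deviation of $f(g)$ from its mean by $a\ge0$ has probability at most $e^{-a^2/2}$.
- **P2** (Gordon, 1985). If $\|T\|\le1$, then $\mathbb E\min_{\|v\|=1}\|T\Gamma v\|\ge\mathbb E\|Tg\|-\sqrt k$.
- **P3** (data processing). For probability measures $\mathbb P,\mathbb Q$ and an event $E$, we have $\mathbb Q(E)\ln(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln2$.

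Let $f_T(\Gamma)=\min_W\|T\Gamma W\|_F$, where $W$ ranges over the $k\times\frac k2$ matrices with orthonormal columns.

**Lemma 1.** *Let $p\ge128k$, and let $T$ be a fixed matrix with $\|T\|\le1$ and $\|T\|_F^2\ge p/2$. Then $\Pr[f_T(\Gamma)\le\frac18\sqrt{pk}]\le e^{-pk/32}$.*

**Proof** By P1, $\mathbb E\|Tg\|\ge\|T\|_F-1$. Since $f_T(\Gamma)\ge\sqrt{k/2}\,\min_{\|v\|=1}\|T\Gamma v\|$, P2 gives

$$\mathbb Ef_T\ge\sqrt{k/2}\,\big(\sqrt{p/2}-2\sqrt k\big)=\tfrac12\sqrt{pk}-\sqrt2\,k\ge\tfrac38\sqrt{pk}.$$

The function $f_T$ is 1-Lipschitz for the Frobenius norm, so P1 concludes. □

### 4.2. Kernels of the Dual Matrices

**Lemma 2.** *Assume that $\Sigma$ is invertible and fix a symmetric matrix $D$. With probability at least $1-e^{-10k^2}$ over $\Gamma$, all $u$ and $V$ such that*

$$\|u\|_n\le1,\qquad\|V\|_F\le k^2,\qquad(D+G(u))V=\Sigma^{1/2}\Gamma\tag{3}$$

*satisfy $\dim\ker(D+G(u))<8\cdot10^6\,k$.*

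Suppose that the kernel is large. We will show that noisy observations of $u$, carrying only $O(k^2)$ nats, then reveal many directions in which $\Gamma$ is unusually small. This is too unlikely to be explained by so little information. The directions are located in stages, so that the noise of each stage can be bounded using a matrix independent of it.

**Proof** Put $m=4\cdot10^6k$, $m_s=4^sm$ and $\kappa=(160k)^2$. Choose $J\ge1$ with $m_J>d$. All eigenvectors and bases below are selected by fixed measurable rules.

*Step 1: a variance bound.* For $g\in\mathbb R^n$ and $R\succeq0$, let

$$N(g)=\frac1{\sqrt n}\sum_ig_i\,\Sigma^{-1/2}M_i,\qquad\Sigma_R=\frac1n\sum_iM_i\Sigma^{-1/2}R\,\Sigma^{-1/2}M_i .$$

For a standard Gaussian $\xi$ and a fixed matrix $S$,

$$\mathbb E\|R^{1/2}N(\xi)S\|_F^2=\operatorname{tr}(S^T\Sigma_RS),\qquad\operatorname{tr}\Sigma_R=\operatorname{tr}R.\tag{4}$$

Hence, if the columns of $S$ are orthogonal to the top $j$ eigenvectors of $\Sigma_R$,

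$$\mathbb E\|R^{1/2}N(\xi)S\|_F^2\le\frac{\operatorname{tr}R}{j}\,\|S\|_F^2.\tag{5}$$

When $j\ge d$, "the top $j$ eigenvectors" means all of them.

*Step 2: a test.* Given vectors $g_0,\dots,g_{J-1},g_*\in\mathbb R^n$, define

$$Y_s=\Sigma^{-1/2}D+\sqrt{2^s/\kappa}\;N(g_s),\qquad Y_*=\Sigma^{-1/2}D+\sqrt{1/\kappa}\;N(g_*),$$

$$R_s=\Big(I+\frac\kappa{16}\sum_{j=s}^{J-1}4^{-j}\,Y_jY_j^T\Big)^{-1}.$$

Thus $R_0\preceq\dots\preceq R_J=I$, and $R_{s+1}$ depends only on $g_{s+1},\dots,g_{J-1}$. Let $\Pi_s$ and $\Pi'_s$ be the projectors onto the top $m_s/2$ and the top $k/2$ eigenvectors of $\Sigma_{R_{s+1}}$, in the same eigenbasis.

Let $t$ be the largest $s$ with $\operatorname{tr}R_s\ge m_s$, if there is one. Then $t<J$ and $\operatorname{tr}R_{t+1}<4m_t$. Let $Q$ be the projector onto the column space of $R_t^{1/2}Y_*\Pi_t$, which has rank at most $m_t/2$. The matrix $T=(I-Q)R_t^{1/2}$ satisfies

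$$T^TT\preceq R_{t+1}\preceq I,\qquad\|T\|_F^2\ge\frac{m_t}2,\qquad TY_*\Pi_t=0,\qquad\|TY_t\|^2\le\frac{16\cdot4^t}\kappa.\tag{6}$$

The last inequality follows from $R_t^{-1}\succeq\frac\kappa{16}4^{-t}Y_tY_t^T$.

Let $E$ be the event that $t$ exists and $f_T(\Gamma)\le\frac18\sqrt{m_tk}$. Both $t$ and $T$ are functions of the vectors $g$ alone.

*Step 3: pure noise rarely passes the test.* Let $\mathbb P$ be the law under which the vectors $g$ are independent standard Gaussians, independent of $\Gamma$. Lemma 1 gives $\mathbb E_\Gamma\,\mathbb P(E)\le e^{-mk/32}$. By Markov's inequality, with probability at least $1-e^{-mk/64}\ge1-e^{-10k^2}$ over $\Gamma$,

$$\mathbb P(E)\le e^{-mk/64}.\tag{7}$$

Fix such a $\Gamma$ for the rest of the proof.

*Step 4: a large kernel makes $t$ exist.* Suppose that $u,V$ satisfy (3) and that the kernel has dimension at least $2m$. Put $h=u/\sqrt n$ and

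$$Y=\Sigma^{-1/2}(D+G(u))=\Sigma^{-1/2}D+N(h).$$

Then $\|h\|\le1$ and $YV=\Gamma$. Moreover, $U^TY=0$ for some $U$ with $2m$ orthonormal columns.

Let $\mathbb Q$ be the law of $g_s=\sqrt{\kappa/2^s}\,h+\xi_s$ and $g_*=\sqrt\kappa\,h+\xi_*$, where the vectors $\xi$ are independent standard Gaussians. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)\le3\kappa/2$. Under $\mathbb Q$,

$$Y_s-Y=\sqrt{2^s/\kappa}\;N(\xi_s),\qquad Y_*-Y=\sqrt{1/\kappa}\;N(\xi_*).$$

By (4) with $R=UU^T$ and $S=I$,

$$\mathbb E\Big[\frac\kappa{16}\sum_s4^{-s}\|U^TY_s\|_F^2\Big]=\frac{2m}{16}\sum_s2^{-s}\le\frac{2m}8.$$

So $\operatorname{tr}(U^TR_0^{-1}U)\le4m$ with probability at least $7/8$. By the Cauchy–Schwarz inequality, $(2m)^2\le\operatorname{tr}(U^TR_0U)\operatorname{tr}(U^TR_0^{-1}U)$. On this event, therefore, $\operatorname{tr}R_0\ge m$ and $t$ exists.

*Step 5: the test is then likely to be passed.* The matrix $\Pi'_sV$ has rank at most $k/2$. Choose a $k\times\frac k2$ matrix $W_s$ with orthonormal columns and $\Pi'_sVW_s=0$. Put $S_s=VW_s$, so that $\|S_s\|_F\le k^2$. Using $\Gamma=YV$ and $TY_*\Pi_t=0$, we have

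$$T\Gamma W_t=T(Y-Y_*)\Pi_tS_t+T(Y-Y_t)(I-\Pi_t)S_t+TY_t(I-\Pi_t)S_t.\tag{8}$$

We bound the three terms in units of $a=m_tk^3/\kappa$. Note that $4^tk^4/\kappa\le a/2$, because $m\ge2k$.

For the first term, condition on $g_0,\dots,g_{J-1}$. The columns of $\Pi_tS_t$ are orthogonal to the top $k/2$ eigenvectors of $\Sigma_{R_{t+1}}$. By (5) and (6), the expected squared Frobenius norm of the term is at most $\frac1\kappa\cdot\frac{4m_t}{k/2}\cdot k^4=8a$. It exceeds $64a$ with probability at most $1/8$.

For the second term, $t$ depends on $\xi_t$, so we treat all stages together. For each fixed $s$, the matrices $R_{s+1},\Pi_s,S_s$ are independent of $\xi_s$. By (5) and Markov's inequality,

$$\|R_{s+1}^{1/2}(Y-Y_s)(I-\Pi_s)S_s\|_F^2\le2^{s+4}\cdot\frac{2^s}\kappa\cdot\frac{\operatorname{tr}R_{s+1}}{m_s/2}\cdot k^4$$

fails with probability at most $2^{-s-4}$. Hence it holds for every $s$ with probability at least $7/8$. Taking $s=t$ and using (6), the squared norm of the second term is at most $128\cdot4^tk^4/\kappa\le64a$.

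By (6), the squared norm of the third term is at most $16\cdot4^tk^4/\kappa\le8a$.

Together with Step 4, this shows that with probability at least $5/8$, $t$ exists and

$$f_T(\Gamma)\le(8+8+\sqrt8)\sqrt a\le20\sqrt a=\tfrac18\sqrt{m_tk}.$$

Thus $\mathbb Q(E)\ge5/8$. Now P3 and (7) give

$$39062\,k^2\le\frac58\cdot\frac{mk}{64}\le\frac{3\kappa}2+\ln2=38400\,k^2+\ln2,$$

which is a contradiction. □

The next lemma accounts for the unknown multiplier of the trace constraint.

**Lemma 3.** *Fix $u^0\in[-1,1]^n$ and $\rho\in[k^{-3/2},1]$, and let $\lambda=4\rho k^{-3/2}$. With probability at least $1-2e^{-k/2}$, we have $\|V_0\|_F^2\le4B$ and the following holds. Let $Z=\theta I+G(u)$, where $\theta\ge\lambda$, $u\in[-1,1]^n$ and $\|u-u^0\|_n\le\rho$. If $ZV=\lambda V_0$ for some $V$ with $\|V\|_F^2\le B$, then $\dim\ker Z<8\cdot10^6\,k$.*

**Proof** The function $\|\Sigma^{1/2}\Gamma\|_F$ is 1-Lipschitz with mean at most $\sqrt k$. By P1, the first claim fails with probability at most $e^{-k/2}$.

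Every $M_i$ vanishes on $\ker\Sigma$, where $Z$ acts as $\theta I$. We may therefore restrict to the range of $\Sigma$ and assume that $\Sigma$ is invertible.

There are at most $1+\ln(k^3)/\ln(1+\rho)\le7k^3$ values $\theta_j=\lambda(1+\rho)^j\le1$ with $j\ge0$. Apply Lemma 2 to each matrix $D_j=(\theta_jI+G(u^0))/(2\rho)$. The total failure probability is at most $7k^3e^{-10k^2}\le e^{-k/2}$.

If $\theta>1$, then $Z$ is invertible. Otherwise, choose $j$ such that $c=\theta_j/\theta$ lies in $(\frac1{1+\rho},1]$, and set

$$u'=\frac{cu-u^0}{2\rho},\qquad V'=\frac{2\rho\sqrt k}{c\lambda\sqrt B}\,V.$$

Then $\|u'\|_n\le(\rho+1-c)/(2\rho)\le1$ and $\|V'\|_F\le4\rho\sqrt k/\lambda=k^2$. Moreover, $D_j+G(u')=\frac c{2\rho}Z$, and this matrix maps $V'$ to $\Sigma^{1/2}\Gamma$. Lemma 2 concludes. □

### 4.3. Rank and Generalization Bounds

**Theorem 1.** *Let $\lambda=4k^{-3/2}$. With probability at least $1-2e^{-k/2}$ over the anchor, the following holds simultaneously for all convex 1-Lipschitz losses $\ell_1,\dots,\ell_n$.*

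*(a) For every minimizer $(X,V)$ of (1), $X$ has excess loss at most $20Bk^{-3/2}$.*

*(b) For every minimizer $(X,V)$ of (1), $\operatorname{rank}X\le10^7k$.*

*(c) If the losses are differentiable and $w\ge10^7k$, every local minimum $P$ of (2) is global, and $PP^T$ together with the first $k$ columns of $P$ solves (1).*

**Proof** We work on the event of Lemma 3 with $u^0=0$ and $\rho=1$.

(a) On the feasible set, the bracket in (1) is at least $\|V-V_0\|_F^2\ge0$. At $(X',0)$ with $X'\in\mathcal C_B$, it is at most $5B$. Hence $L(X)\le L(X')+5\lambda B$.

(b) The point $(0,0)$ satisfies the trace constraint strictly. By the optimality conditions of convex programming, there are a multiplier $\nu\ge0$ and a subgradient $G(u)$ of $L$ at $X$ with the following property. For $Z=(\lambda+\nu)I+G(u)$, the pair $(X,V)$ minimizes $\langle Z,X\rangle-2\lambda\langle V_0,V\rangle$ subject only to $X\succeq VV^T$. Writing $X=VV^T+S$ with $S\succeq0$, this function is

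$$\langle Z,S\rangle+\operatorname{tr}(V^TZV)-2\lambda\langle V_0,V\rangle.$$

Optimality in $S$ gives $Z\succeq0$ and $ZS=0$. Optimality in $V$ gives $ZV=\lambda V_0$. Since $\|V\|_F^2\le\operatorname{tr}X\le B$, Lemma 3 applies, and $\operatorname{rank}X\le k+\dim\ker Z\le10^7k$.

(c) Let $X=PP^T$ and $G=\nabla L(X)$. The first-order conditions give $\nu\ge0$ such that $\nu(B-\|P\|_F^2)=0$ and $ZP=\lambda P_0$, where $Z=(\lambda+\nu)I+G$.

Lemma 3, applied to the first $k$ columns of $P$, gives $\dim\ker Z<w-k$. The last $w-k$ columns of $P$ lie in $\ker Z$, so they are linearly dependent. Hence there is a unit vector $q$ with $Pq=P_0q=0$.

We now use the rank-deficiency argument of Burer–Monteiro theory (see Journée et al., 2010). Let $\chi=1$ if $\|P\|_F^2=B$, and $\chi=0$ otherwise. For a unit vector $z$ and small $\eta\ge0$, put

$$P_\eta=\sqrt{1-\chi\eta/B}\;P+\sqrt\eta\,zq^T.$$

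Then $P_\eta P_\eta^T=(1-\chi\eta/B)X+\eta zz^T$, so $P_\eta$ is feasible. The right derivative of $F(P_\eta)$ at $0$ is

$$z^T(G+\lambda I)z-\frac\chi B\big(\langle G+\lambda I,X\rangle-\lambda\langle P_0,P\rangle\big)=z^TZz,$$

because the expression in large parentheses equals $-\nu\|P\|_F^2$. Local minimality thus gives $Z\succeq0$.

Any feasible point of (1) can be written as $(P'P'^T,V')$, where $P'$ begins with the columns $V'$. Pad $P$, $P_0$ and $P'$ with zero columns to a common width. By convexity of $L$, and since $\nu(\|P'\|_F^2-\|P\|_F^2)\le0$,

$$F(P')-F(P)\ge\langle Z,P'P'^T-PP^T\rangle-2\langle ZP,P'-P\rangle=\operatorname{tr}\big((P'-P)^TZ(P'-P)\big)\ge0.$$

This proves (c). □

For smooth losses, the dual solution stays close to a point that does not depend on the anchor. This allows a smaller penalty.

**Theorem 2.** *Fix convex 1-Lipschitz losses with $\beta$-Lipschitz derivatives, where $1\le\beta B\le k^{3/2}/40$. Let $\lambda=160\beta Bk^{-3}$. With probability at least $1-2e^{-k/2}$, for every minimizer $(X,V)$ of (1), $X$ has rank at most $10^7k$ and excess loss at most $800\beta B^2k^{-3}$.*

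**Proof** Let $X^0$ minimize $L$ over $\mathcal C_B$, and put $u^0_i=\ell_i'(\langle M_i,X^0\rangle)$. Apply Lemma 3 with $\rho=40\beta Bk^{-3/2}$. As in Theorem 1(a), the excess loss is at most $5\lambda B=800\beta B^2k^{-3}$.

Let $u_i=\ell_i'(\langle M_i,X\rangle)$. A convex function with $\beta$-Lipschitz derivative satisfies

$$\ell(y)\ge\ell(x)+\ell'(x)(y-x)+\frac{(\ell'(y)-\ell'(x))^2}{2\beta}.$$

Average this inequality over $i$ and use $\langle\nabla L(X^0),X-X^0\rangle\ge0$. We obtain $\|u-u^0\|_n^2\le2\beta(L(X)-L(X^0))\le\rho^2$. The proof of Theorem 1(b) now applies. □

**Corollary 1.** *Suppose that the pairs $(M_i,\ell_i)$ are i.i.d., with $\|M_i\|_F\le1$ and $\mathbb E|\ell_i(0)|<\infty$. Let $\mathcal R(X)=\mathbb E\,\ell_1(\langle M_1,X\rangle)$. Take for $k$ the smallest even integer at least $n^{1/3}$, and $\lambda=4k^{-3/2}$. With probability at least $1-\delta-2e^{-k/2}$, every minimizer of (1) has $\operatorname{rank}X=O(n^{1/3})$ and*

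$$\mathcal R(X)\le\min_{\mathcal C_B}\mathcal R+\frac B{\sqrt n}\Big(24+2\sqrt{2\ln(2/\delta)}\Big).$$

*For differentiable losses, the same holds for $X=PP^T$ at every local minimum $P$ of (2) with $w=10^7k$.*

**Proof** On $\mathcal C_B$, the functions $\ell(\langle M,X\rangle)-\ell(0)$ take values in $[-B,B]$. Since $\|X\|_F\le B$, their Rademacher complexity is at most $B/\sqrt n$ by contraction. By symmetrization and McDiarmid's inequality, with probability at least $1-\delta$, their empirical and true means differ uniformly by at most $(2+\sqrt{2\ln(2/\delta)})B/\sqrt n$. Use this bound twice, and apply Theorem 1 conditionally on the sample. □

With the hinge loss $[\gamma-s]_+$, the quantity $\mathcal R(X)/\gamma$ bounds the probability that a new constraint has a nonpositive score. For goodness constraints over a set of reasonable points fixed independently of the sample, it is the $\epsilon$ of Balcan et al. (2008) relative to that set.

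## 5. Lower Bounds

We compare ASL with arbitrary low-rank matrices, with the nuclear norm, and with all convex regularizers that ignore the data.

### 5.1. Setup

Fix $m\ge4$ and put $b=B/(2m)$. Draw a unit vector $x\in\mathbb R^m$ from the equal mixture of the uniform distributions on three sets:

- the cube $\{\pm m^{-1/2}\}^m$;
- the standard basis;
- a finite $\frac14$-net of the sphere that is closed under signed permutations of the coordinates.

Then $\mathbb E\,xx^T=I/m$. Let

$$L_m(X)=\mathbb E\,|x^TXx-b|.$$

After repeating points as needed, this is a training set in the sense of Section 2.1, with rank-one matrices $xx^T$. Its loss is the sum of the hinge losses of a "similar" and a "dissimilar" constraint. The minimum is $L_m(bI)=0$, and Jensen's inequality gives

$$L_m(X)\ge|\operatorname{tr}X/m-b|.\tag{9}$$

### 5.2. Results

**Theorem 3.**

*(a) Every matrix $X$ of rank at most $m/4$, symmetric or not, has $L_m(X)\ge\frac1{80}Bm^{-3/2}$.*

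*(b) For every $\lambda\ge0$, every minimizer of $L_m(X)+\lambda\operatorname{tr}X$ over $\mathcal C_B$ has rank greater than $m/4$ or satisfies $L_m(X)\ge B/(4m)$.*

*(c) Let $d$ be large enough in terms of $m$, and let $\Omega:\mathcal C_B\to[0,B/(4m)]$ be any convex function of $d\times d$ matrices. Embed the data by a uniformly random isometry $O\in\mathbb R^{d\times m}$. With probability at least $0.9$, every minimizer of $L_m(O^TXO)+\Omega(X)$ over $\mathcal C_B$ has rank greater than $m/4$.*

**Proof** (a) Let $\Delta=(X+X^T)/2-bI$. The symmetric part of $X$ has rank at most $m/2$, so $\|\Delta\|_F\ge b\sqrt{m/2}$.

On the cube, $f=x^T\Delta x$ has degree at most two, and $\mathbb Ef^2\ge2\|\Delta_{\rm off}\|_F^2/m^2$, where $\Delta_{\rm off}$ is the off-diagonal part. Bonami's inequality $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ (O'Donnell, 2014) and Hölder's inequality give $\mathbb E|f|\ge(\mathbb Ef^2)^{1/2}/9$. On the standard basis, $\mathbb E|f|=\frac1m\sum_j|\Delta_{jj}|$. Therefore

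$$L_m(X)\ge\frac{\|\Delta\|_F}{27m}\ge\frac1{80}Bm^{-3/2}.$$

(b) Put $t=\operatorname{tr}X/m$. If $\lambda m<1$, then by (9) the objective at $X$ exceeds its value at $bI$ by at least $(1-\lambda m)L_m(X)$. Every minimizer then has $L_m(X)=0$, and its rank exceeds $m/4$ by (a).

If $\lambda m\ge1$, comparing a minimizer with $0$ gives $L_m(X)\le b-t=\mathbb E[b-x^TXx]$. Hence $x^TXx\le b$ on the whole support. The support contains a $\frac14$-net, so $\|X\|\le2b$. If the rank is at most $m/4$, then $t\le b/2$, and (9) gives $L_m(X)\ge b/2$.

(c) By scaling, assume $b=1$, so that $B=2m$ and $0\le\Omega\le\frac12$. For a PSD $m\times m$ matrix $Y$ of trace at most $B$, define

$$\omega_O(Y)=\inf_{X\in\mathcal C_B}\big(\Omega(X)+\|O^TXO-Y\|\big),\qquad\bar\omega(Y)=\mathbb E_O\,\omega_O(Y).$$

The function $\omega_O(Y)$ takes values in $[0,\frac12]$. It is convex and 1-Lipschitz in $Y$, and $2B$-Lipschitz in $O$. Its mean $\bar\omega$ is convex and invariant under orthogonal conjugation.

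A $K$-Lipschitz function of $O$ deviates from its mean by $\eta$ with probability at most $2e^{-cd\eta^2/K^2}$, for an absolute $c>0$ (Milman & Schechtman, 1986). Apply this on a finite net of matrices $Y$. For any $\eta>0$ and $d\ge d_0(m,\eta)$, we get $\sup_Y|\omega_O(Y)-\bar\omega(Y)|\le\eta$ with probability at least $0.9$.

On this event, let $X$ be a minimizer, $Y=O^TXO$ and $t=\operatorname{tr}Y/m\in[0,2]$. Since $L_m(Y')\le\|Y'-I\|$ for every $Y'$,

$$L_m(Y)+\Omega(X)\le\omega_O(I)\le\bar\omega(I)+\eta.$$

In the other direction,

$$\Omega(X)\ge\bar\omega(Y)-\eta\ge\bar\omega(tI)-\eta\ge\bar\omega(I)-\tfrac12|t-1|-\eta.$$

The second inequality is Jensen's inequality over conjugations. The third holds because $t\mapsto\bar\omega(tI)$ is convex on $[0,2]$ with values in $[0,\frac12]$. With (9), the two displays give $L_m(Y)\le4\eta$. For $\eta$ small enough in terms of $m$, part (a) forces $\operatorname{rank}X\ge\operatorname{rank}Y>m/4$. □

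Part (a) shows that the rate of Theorem 1 is optimal. Read as a statement about a distribution, it also shows that rank $\Omega(n^{1/3})$ can be necessary for excess risk $O(B/\sqrt n)$.

The rate of Theorem 2 is optimal as well. Replace the absolute value by the 1-Lipschitz Huber loss of curvature $\beta$. When $m^{3/2}\ge\beta B$, part (a) and Jensen's inequality give loss at least $\frac\beta2(B/80)^2m^{-3}$ at rank at most $m/4$, while the minimum remains $0$.

By part (b), the nuclear norm can need rank of order $B/\varepsilon$ to reach excess loss $\varepsilon$, against $(B/\varepsilon)^{2/3}$ for ASL. By part (c), in high dimension, rank of order $B/\varepsilon$ also occurs for every convex regularizer with values in $[0,\varepsilon]$ that is chosen independently of the data, even at random. Some dependence on the data, such as that of the anchor on $\Sigma$, is therefore necessary.

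## 6. Conclusion

For normalized constraints and convex Lipschitz losses, weight decay toward a random anchor gives a convex program whose exact solutions attain the best worst-case trade-off between rank and accuracy, up to a constant. At accuracy $B/\sqrt n$, this replaces the rank $\sqrt n$ by $n^{1/3}$. For differentiable losses, it does the same for the width at which the factorized problem has no spurious local minimum.

We have not optimized the constants, run experiments, or bounded the running time of local search. Two questions remain open. Does Theorem 1(c) hold for the unsmoothed hinge loss? Does it hold for smooth losses with the smaller penalty of Theorem 2?
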